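# Off-Policy Evaluation under Batch Update Policy with Unknown Supports: Minimax Rates and an Exact Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

*Off-policy evaluation* (OPE) estimates the value of one policy from logs generated by others. For a bandit algorithm updated in batches, Kato and Kaneko (2020) observed that deficient support can be repaired if each action is supported in some batch. Their analysis fixes the number of batches, and their estimator must be told which batches support which action. This paper determines how far the repair extends when the supports must be learned from the log. For $M$ batches of size $n$, at least $k$ of which cover each action, we obtain the minimax error up to constants for all $(n,M,k)$. Suppose that a fixed fraction of the batches may be deficient, and let $T=Mn$. Then the rate $T^{-1/2}$ is attainable if and only if $M=O(\sqrt T)$ when the probabilities of all actions are logged, and if and only if $M=O(1)$ when only the probability of the chosen action is logged. For fixed $n$, the minimax error does not vanish as $M\to\infty$, and we compute its limit exactly.

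## 1 Introduction

Contextual bandit algorithms in advertising and recommendation are often retrained on a schedule, so their logs consist of many batches with different behavior policies. Eligibility rules and changing inventories can give an action probability zero for some users in some batches. Inverse probability weighting (IPW) is then biased. This is the *deficient support problem*.

Existing remedies fall into three groups: (a) restricting the evaluation policy or extrapolating the rewards (Sachdeva et al., 2020); (b) weighting by the average of the behavior policies (Agarwal et al., 2017; Kallus et al., 2021); (c) evaluating each action only on the batches that support it (Kato and Kaneko, 2020). The first changes the target or needs a reward model. The second evaluates every past policy at the covariates of the other batches. The third needs only the logged probabilities and a list of the deficient pairs of actions and batches.

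This paper studies the limits of the third approach. A log does not contain that list, because a batch may exclude an action at covariates that never appear in it. Moreover, the number of batches need not be small. The system studied by Kato and Kaneko produces a batch of about 500–1,000 samples every 30 minutes, so its batch count reaches its batch size within three weeks.

We make three contributions. First, we construct an estimator that needs no list of supports and allows arbitrary adaptive updates. Second, we prove a matching lower bound for every $(n,M,k)$. Third, for fixed $n$ and $k/M\to\alpha\in(0,1)$, we show that the minimax absolute error converges to

$$
\frac{s}{4+2s},\qquad s=\sinh^2\!\Big(\frac1n\operatorname{arccosh}\frac1{\sqrt\alpha}\Big).
$$

## 2 Problem Setting

### 2.1 Data-Generating Process

Let $X\in[0,1]$ be a covariate, $A\in\{1,\dots,K\}$ an action, and $Y$ a reward. There are $M$ batches of size $n$, and $T=Mn$. Let $\Omega_{\tau-1}$ denote the history before batch $\tau$, including any randomization used to choose its policy. Given $\Omega_{\tau-1}$, the samples of batch $\tau$ follow the data-generating process (DGP)

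$$
(X,A,Y)\overset{i.i.d.}{\sim}p(x)\,\pi_\tau(a\mid x,\Omega_{\tau-1})\,p(y\mid a,x).
$$

We abbreviate the behavior policy as $\pi_\tau(a\mid x)$ and place no restriction on how it is updated.

### 2.2 Off-Policy Evaluation

Let $f^*(a,x)$ be the conditional mean reward. For a given evaluation policy $\pi^{\mathrm e}$, the target is

$$
\theta_0=\sum_{a=1}^K\theta_a,\qquad \theta_a=\mathbb E[\pi^{\mathrm e}(a\mid X)f^*(a,X)].
$$

Fix a constant $C$. Batch $\tau$ *covers* action $a$ if $\pi^{\mathrm e}(a\mid x)\le C\pi_\tau(a\mid x)$ for all $x$.

**Assumption 1.** Almost surely, each action is covered by at least $k$ batches, where $1\le k\le M$.

**Assumption 2.** $0\le Y\le1$.

The case $k=1$ is Assumption 3 of Kato and Kaneko (2020). The covering batches may be random and may differ across actions. Throughout, $K\ge3$ and $C\ge2$.

**Remark 1 (Known Supports).** If the covering batches are known, IPW on the first $k$ of them for each action has error $O((kn)^{-1/2})$. This is our benchmark.

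**Notations:** We write $\mathbb E_\tau$ for expectation given $\Omega_{\tau-1}$, and $\mathsf T_L$ for the Chebyshev polynomial of degree $L$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $K$ and $C$. Put $b=M-k$ and $\kappa=\operatorname{arccosh}\sqrt{M/k}$. Then

$$
\sinh^2\kappa=b/k,\qquad b/M\le\kappa^2\le b/k,\qquad M/k\le e^{2\kappa}. \tag{1}
$$

### 2.3 Patterns of Logging

Every record contains the batch index and $(X,A,Y)$. A *scalar log* adds $\pi_\tau(A\mid X)$. A *vector log* adds $\pi_\tau(a\mid X)$ for all $a$. An estimator may use the log, $\pi^{\mathrm e}$, $k$, and $C$, but it cannot rerun past policies. For either pattern, define

$$
\mathcal R=\sup_{\pi^{\mathrm e}}\ \inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta_0|,
$$

where the last supremum is over DGPs satisfying Assumptions 1 and 2. To treat the patterns together, set

$$
(\beta,N)=\begin{cases}(1,\ b/n)&\text{for a vector log},\\(1/2,\ b^2/M)&\text{for a scalar log},\end{cases}
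\qquad \ell=\min\{n,\ 1+\kappa+\log(1+N)\}.
$$

We prove that $\mathcal R\asymp\Psi$, where

$$
\Psi=\frac1{\sqrt{kn}}+\min\Big\{1,\ \frac{\kappa^2}{n^\beta\,\ell^{2-\beta}}\Big\}. \tag{2}
$$

### 2.4 Related Work

Sachdeva et al. (2020) show that the shortfall of the mean importance weight from one measures support deficiency. We use this diagnostic for scalar logs. Li and Owen (2023) show that pooling batches improves on aggregating their estimates, but pooling needs policy evaluations that our logs lack.

The closest result is that of Carpentier et al. (2021). They estimate the smallest mean of a Gaussian vector when a given number of coordinates attain it. For scalar logs with $\ell<n$ and $k<M$, rate (2) is their rate multiplied by $n^{-1/2}$. Their theorems do not transfer to our setting, where batch means are non-Gaussian, have unknown variances, and are generated adaptively. The vector-log rate and the nonvanishing error at fixed $n$ have no counterpart in their model.

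We borrow the pairing of Chebyshev estimators with moment-matching lower bounds from that paper and from Wu and Yang (2019). Ma et al. (2021) apply it to noncontextual OPE with an unknown behavior policy. Tian et al. (2017) use the fact that groups of size $n$ reveal $n$ moments of a mixing distribution. Lee and Weidner (2021) tighten the bounds of Manski (1990) with polynomial weights on small groups sharing a covariate value. Their groups have separate targets, whereas our batches share one. To our knowledge, neither the minimax rate nor the exact limit for the present problem has appeared before.

## 3 OPE under Unknown Supports

In this section, we fix an action $a$ and estimate $\theta_a$.

### 3.1 Strategy for OPE

For one record, let $\rho=\pi^{\mathrm e}(a\mid X)/\pi_\tau(a\mid X)$ if $A=a$ and this ratio is at most $C$. Otherwise let $\rho=0$. Define a reward score and a deficiency score by

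$$
U=\rho Y,\qquad
V=\begin{cases}\mathbb 1[\pi^{\mathrm e}(a\mid X)>C\pi_\tau(a\mid X)]&\text{(vector log)},\\ \pi^{\mathrm e}(a\mid X)-\rho&\text{(scalar log)}.\end{cases}
$$

Put $\mu_\tau=\mathbb E_\tau U$, $\Delta_\tau=\mathbb E_\tau V$, and $\mathcal D_\tau=\{x:\pi^{\mathrm e}(a\mid x)>C\pi_\tau(a\mid x)\}$. Then $\theta_a-\mu_\tau=\int_{\mathcal D_\tau}\pi^{\mathrm e}f^*\,dp$, while $\Delta_\tau$ equals $\int_{\mathcal D_\tau}dp$ or $\int_{\mathcal D_\tau}\pi^{\mathrm e}\,dp$, respectively. Hence

$$
0\le\theta_a-\mu_\tau\le\Delta_\tau,\qquad \Delta_\tau=0\ \text{ for at least }k\text{ batches}. \tag{3}
$$

A test within one batch cannot detect a deficiency much smaller than $n^{-\beta}$. We therefore use weights whose *conditional expectations* suppress smaller deficiencies. These weights are noisy and can be negative, but their noise averages out across batches.

### 3.2 Estimator for OPE

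We start with two simple estimators. Let $\bar U_\tau$ be the mean of $U$ in batch $\tau$, and let $\hat\theta^{\mathrm{top}}$ average the $k$ largest $\bar U_\tau$. For a vector log, call a batch *clean* if all its $V$ are zero, and let $\hat\theta^{\mathrm{clean}}$ average $\bar U_\tau$ over the first $k$ clean batches.

Next, suppose that $b\ge1$. Let $m=\lfloor n/3\rfloor$, and let $L$ be an odd integer with $\kappa\le L\le m$. Put

$$
h=\begin{cases}8L/m&\text{(vector log)},\\8C\sqrt{L/m}&\text{(scalar log)},\end{cases}
\qquad \delta=h\sinh^2(\kappa/L).
$$

Define a polynomial $q$ of degree $L-1$ by

$$
q(z)=\frac{F(y(z))}{F(y(0))},\qquad F(y)=\frac{\mathsf T_L(y)-1}{y-1},\qquad y(z)=1+\frac{2(\delta-z)}h.
$$

Take three disjoint blocks of $m$ records from each batch.

1. On the first block, let $S_\tau$ indicate that all $V$ are zero (vector log) or that their mean is at most $h/2$ (scalar log).
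2. On the second block, form $\hat q_\tau$ by replacing each $z^j$ in $q(z)$ with the average of $V_{i_1}\cdots V_{i_j}$ over distinct indices.
3. On the third block, let $D_\tau$ be the mean of $U$.

With $w_\tau=S_\tau\hat q_\tau$, the *Chebyshev-weighted estimator* is

$$
\hat\theta^{(L)}=\frac{\sum_\tau w_\tau D_\tau}{\sum_\tau w_\tau}\quad\text{if }\sum_\tau w_\tau\ge k/4,
\qquad \hat\theta^{(L)}=\hat\theta^{\mathrm{top}}\quad\text{otherwise}.
$$

### 3.3 Finite-Sample Properties

**Lemma 1 (Simple Estimators).** Under Assumptions 1 and 2,

$$
\mathbb E(\hat\theta^{\mathrm{top}}-\theta_a)^2\lesssim\frac{1+\kappa}n,\qquad
\mathbb E|\hat\theta^{\mathrm{clean}}-\theta_a|\lesssim\frac1{\sqrt{kn}}+\frac{\min\{\kappa,\kappa^2\}}n.
$$

**Lemma 2 (Chebyshev-Weighted Estimator).** Under Assumptions 1 and 2, for $b\ge1$ and odd $L\in[\kappa,m]$,

$$
\mathbb E|\hat\theta^{(L)}-\theta_a|\lesssim\frac1{\sqrt{kn}}+\frac{\kappa^2}{n^\beta L^{2-\beta}}\Big(1+\frac{e^{6L}}{\sqrt N}\Big).
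$$

The proofs are in Appendices B and C. A larger degree reduces the bias polynomially and increases the noise bound exponentially, which suggests a logarithmic degree.

### 3.4 Main Algorithm

**Algorithm 1.** Estimate each $\theta_a$ by the first rule that applies.

1. If $\ell\ge60(1+\kappa)$, use $\hat\theta^{(L)}$ with the largest odd $L\le\ell/20$.
2. If the log is a vector log, use $\hat\theta^{\mathrm{clean}}$.
3. If $\kappa>1$, use $\hat\theta^{\mathrm{top}}$.
4. If $n\ge3$ and $b\ge1$, use $\hat\theta^{(1)}$.
5. Otherwise, average all $\bar U_\tau$.

Output the sum over actions, clipped to $[0,1]$.

**Theorem 1 (Upper Bound).** Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E|\hat\theta-\theta_0|\lesssim\Psi$.

*Proof.* Under rule 1, we have $1+\kappa\le\ell/60\le L\le m$. Also $\log(1+N)\ge59\ell/60\ge19L$, so $N\ge e^{12L}$. Lemma 2 gives the claim.

Under the other rules, $\ell<60(1+\kappa)$. Because the output is clipped, it suffices to bound the error by a multiple of $(kn)^{-1/2}+n^{-\beta}\kappa^2(1+\kappa)^{\beta-2}$. Lemma 1 does so for rules 2 and 3. For rule 4, apply Lemma 2 and note that $\kappa^2/\sqrt N\le\sqrt M/k\le e/\sqrt k$ by (1). For rule 5, the error is at most $C/\sqrt T+b/M$, where $b/M\le\kappa^2$ and either $n\le2$ or $b=0$. ∎

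## 4 Minimax Lower Bound

**Theorem 2 (Lower Bound).** For either pattern and all $n\ge1$ and $1\le k\le M$, we have $\mathcal R\ge c\Psi$ for a universal constant $c>0$. The bound holds even with a known covariate distribution, binary rewards, and policies fixed before the first batch.

The proof is in Appendix E. Theorems 1 and 2 give the following rates. In the second row, the constants also depend on $\varepsilon>0$.

| Covering batches | Vector log | Scalar log |
|---|---|---|
| $k=1$, $M\ge2$ | $\min\{1,\ n^{-1/2}+n^{-1}\log M\}$ | $\min\{1,\ \sqrt{n^{-1}\log M}\}$ |
| $\varepsilon\le k/M\le1-\varepsilon$ | $\dfrac1{\sqrt T}+\dfrac1{n\log(e+M/n)}+\dfrac1{n^2}$ | $\dfrac1{\sqrt n\,(\log M)^{3/2}}+\dfrac1{n^2}$ |

**Corollary 1.** If $k=1$ and $M\ge2$, uniform consistency is possible if and only if $\log M=o(n)$. If $\varepsilon\le k/M\le1-\varepsilon$, then $\mathcal R=O(T^{-1/2})$ if and only if $M=O(\sqrt T)$ for vector logs, and if and only if $M=O(1)$ for scalar logs.

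The lower bound compares two populations of batches that are mirror images under exchanging rewards $0$ and $1$. The following lemma lets the deficient batches cancel every low-degree asymmetry created by the covering batches. Call a polynomial *antisymmetric* if $P(z,z')=-P(z',z)$.

**Lemma 3 (Cancellation).** Let $L\ge1$ be an integer, let $h,\lambda>0$, and put $\delta=h\sinh^2(\lambda/L)$. There is a finitely supported probability measure $\nu$ on $[0,h]^2$ such that

$$
P(-\delta,0)+\sinh^2\!\lambda\int P\,d\nu=0
$$

for every antisymmetric polynomial $P$ of total degree at most $L$.

*Proof.* For such a real $P$, let $\|P\|$ be the maximum of $|P|$ on $[0,h]^2$. By antisymmetry, it is also the maximum of $P$. Define

$$
G(\varphi,\psi)=P\Big(h\sin^2\frac{\varphi+\psi}2,\ h\sin^2\frac{\varphi-\psi}2\Big).
$$

This is a trigonometric polynomial of degree at most $L$ in each variable. Negating either variable exchanges the arguments of $P$, so $G$ is odd in each. Bernstein's inequality (Appendix A) gives $|\partial_\varphi^j\partial_\psi^{j'}G(0,0)|\le L^{j+j'}\|P\|$. The Taylor series of $G$ therefore yields

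$$
|P(-\delta,0)|=|G(\mathrm i\lambda/L,\mathrm i\lambda/L)|
\le\sum_{j,j'\text{ odd}}\frac{\lambda^{j+j'}}{j!\,j'!}\|P\|=\sinh^2\!\lambda\,\|P\|. \tag{4}
$$

Let $\Phi$ list a basis of these polynomials. If $-\Phi(-\delta,0)/\sinh^2\lambda$ lay outside the compact convex hull of $\Phi([0,h]^2)$, a separating hyperplane would contradict (4). Hence it is a finite convex combination of points of $\Phi([0,h]^2)$, which defines $\nu$. ∎

The one-variable growth estimate behind (4) is classical (see Boas, 1954).

## 5 Exact Limit for a Fixed Batch Size

The constant in Lemma 3 is sharp enough to determine the limiting risk.

**Theorem 3 (Exact Limit).** Fix $n$, and let $M\to\infty$ with $k/M\to\alpha\in(0,1)$. For either pattern,

$$
\mathcal R\longrightarrow\frac s{4+2s},\qquad s=\sinh^2\!\Big(\frac1n\operatorname{arccosh}\frac1{\sqrt\alpha}\Big).
$$

The proof is in Appendix F. The limit does not depend on $K$, $C$, or the logging pattern. For $\alpha=1/2$, it is $1/6$ at $n=1$, about $0.0469$ at $n=2$, and about $0.00194$ at $n=10$.

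## 6 Conclusion

This paper characterized how far batches can repair deficient support when the supports are unknown. If a fixed fraction of the batches may be deficient, logging all action probabilities extends the $\sqrt T$ regime from a bounded number of batches to order $\sqrt T$ batches. No number of batches removes the error of order $n^{-2}$.

The lower bounds rely on unrestricted reward functions and on the inability to rerun past policies. The upper bounds require $k$ and $C$ to be known, and the constants in Algorithm 1 were chosen for the proof rather than for practice.

## Appendix A: Preliminaries

**Proposition 1 (Bernstein's Inequality; Boas, 1954).** A trigonometric polynomial $G$ of degree at most $L$ satisfies $\sup|G'|\le L\sup|G|$ on $\mathbb R$.

**Proposition 2 (Hoeffding's Inequality).** The mean of $m$ independent variables in an interval of length $d$ exceeds its expectation by at least $t$ with probability at most $e^{-2mt^2/d^2}$. The same holds for the lower tail.

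**Proposition 3 (Tsybakov, 2009, Section 2.4).** $\mathrm{TV}(Q^{\otimes M},Q'^{\otimes M})^2\le M\,\mathrm{KL}(Q\|Q')/2\le M\chi^2(Q\|Q')/2$.

We also use standard properties of $\mathsf T_L$. It satisfies $\mathsf T_L(\cos x)=\cos Lx$ and $\mathsf T_L(\cosh x)=\cosh Lx$, and it has the parity of $L$ and leading coefficient $2^{L-1}$. All roots of $\mathsf T_L-1$ lie in $[-1,1]$, and $|\mathsf T_L(y)|\le(2|y|)^L$ for real $|y|\ge1$.

## Appendix B: Proof of Lemma 1

Let $\xi_\tau=\bar U_\tau-\mu_\tau$. Since $0\le U\le C$, integrating Hoeffding's inequality gives $\mathbb E e^{n\xi_\tau^2/C^2}\le3$. By (3), $\hat\theta^{\mathrm{top}}-\theta_a$ is at most the mean of $\xi_\tau$ over the selected batches. It is also at least the mean of $\xi_\tau$ over any $k$ covering batches. Thus its absolute value is at most the mean of $|\xi_\tau|$ over some $k$ batches. Jensen's inequality gives

$$
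\exp\{n\,\mathbb E(\hat\theta^{\mathrm{top}}-\theta_a)^2/C^2\}\le3M/k\le3e^{2\kappa}.
$$

For the second claim, let $I_\tau$ indicate that batch $\tau$ is used, so that $\sum_\tau I_\tau=k$. Given $\Omega_{\tau-1}$ and that the batch is clean, its records are i.i.d. with $X$ conditioned to avoid $\mathcal D_\tau$. Since $0\le\pi^{\mathrm e}f^*\le1$, the resulting mean $\tilde\mu_\tau$ of $U$ is within $\Delta_\tau$ of $\theta_a$. The variables $I_\tau(\bar U_\tau-\tilde\mu_\tau)$ form a martingale difference sequence (MDS) whose sum has second moment at most $kC^2/n$.

Moreover, $\mathbb E_\tau I_\tau\le(1-\Delta_\tau)^n\le e^{-n\Delta_\tau}$. By Jensen's inequality,

$$
\exp\Big\{\frac nk\,\mathbb E\sum_\tau I_\tau\Delta_\tau\Big\}\le\frac1k\,\mathbb E\sum_\tau I_\tau e^{n\Delta_\tau}\le\frac Mk.
$$

The error is therefore at most $C/\sqrt{kn}+n^{-1}\log(M/k)$, and $\log(M/k)=2\log\cosh\kappa\le\min\{\kappa^2,2\kappa\}$. ∎

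## Appendix C: Proof of Lemma 2

Since $\kappa\le L$, we have $\delta\le2h\kappa^2/L^2\le2h$. Since $L\le m$, we have $h^2\lesssim L/n$. Put $v_\tau=\max\{1,\Delta_\tau/h\}$. The screening indicator satisfies

$$
\mathbb E_\tau S_\tau\ge\tfrac12\ \text{ if }\Delta_\tau=0,\qquad
\mathbb E_\tau S_\tau\le e^{-8Lv_\tau}\ \text{ if }\Delta_\tau\ge h. \tag{5}
$$

For a vector log, this follows from $\mathbb E_\tau S_\tau=(1-\Delta_\tau)^m$. For a scalar log, it follows from Proposition 2 with $d=2C$ and $t=hv_\tau/2$.

### Step 1: Bias

The blocks are conditionally independent, so $W_\tau:=\mathbb E_\tau w_\tau=q(\Delta_\tau)\,\mathbb E_\tau S_\tau$. Because $L$ is odd, $F\ge0$ on $\mathbb R$. Together with $q(0)=1$ and (5), this gives $W_\tau\ge0$ and $Z:=\sum_\tau W_\tau\ge k/2$.

Since $y(0)=\cosh(2\kappa/L)$, we have $F(y(0))=\sinh^2\kappa/\sinh^2(\kappa/L)\ge1$ and

$$
(z-\delta)q(z)=\frac{k\delta}b\cdot\frac{1-\mathsf T_L(y(z))}2.
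$$

At $z=\Delta_\tau\le\delta+h$, the last factor is at most one. At $z=\Delta_\tau>\delta+h$, it is at most $(4v_\tau)^L$, and $(4v_\tau)^L\mathbb E_\tau S_\tau\le1$ by (5). Thus $W_\tau(\Delta_\tau-\delta)\le k\delta/b$ in all cases. The left side is positive for at most $b$ batches. By (3),

$$
\Big|\sum_\tau W_\tau(\mu_\tau-\theta_a)\Big|\le\sum_\tau W_\tau\Delta_\tau\le\delta Z+k\delta\le3\delta Z. \tag{6}
$$

### Step 2: Second Moments of the Weights

We drop the index $\tau$ from $\Delta$, $v$, and $\hat q$. A symmetric polynomial that is affine in each argument is determined by its values on the diagonal. Hence

$$
\hat q=\sum_{j<L}\frac{q^{(j)}(\Delta)}{j!}\binom mj^{-1}\sum_{i_1<\dots<i_j}\prod_{t=1}^j(V_{i_t}-\Delta).
$$

The products are orthogonal. With $\sigma^2$ the conditional variance of $V$,

$$
\mathbb E_\tau\hat q^2=\sum_{j<L}\Big(\frac{q^{(j)}(\Delta)}{j!}\Big)^2\binom mj^{-1}\sigma^{2j}.
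$$

On the complex circle $|z-\Delta|=hv$, we have $|y(z)|\le9v$. The roots of $F$ lie in $[-1,1]$, so $|q(z)|\le(20v)^{L-1}$ there. Cauchy's estimate gives $|q^{(j)}(\Delta)|/j!\le(20v)^{L-1}(hv)^{-j}$.

For a vector log $\sigma^2\le\Delta$, and for a scalar log $\sigma^2\le C^2$. In both cases $\sigma^2\le m(hv)^2/(8L)$. Since $\binom mj\ge(m/L)^j$, we obtain $\mathbb E_\tau\hat q^2\le2(20v)^{2L-2}$. By (5) and the inequality $(20v)^2e^{-8v}\le1$ for $v\ge1$,

$$
v_\tau^2\,\mathbb E_\tau w_\tau^2\le2\cdot400^L. \tag{7}
$$

Also $\mathbb E_\tau(D_\tau-\theta_a)^2\le C^2/m+h^2v_\tau^2\lesssim v_\tau^2L/n$. Therefore

$$
\mathbb E_\tau[w_\tau^2(D_\tau-\theta_a)^2]\lesssim400^LL/n. \tag{8}
$$

### Step 3: The Ratio

Consider the MDS sums

$$
\Xi_1=\sum_\tau(w_\tau-W_\tau),\qquad
\Xi_2=\sum_\tau\{w_\tau(D_\tau-\theta_a)-W_\tau(\mu_\tau-\theta_a)\}.
$$

Let $H=b$ for a vector log and $H=M$ for a scalar log. In a vector log, a batch with $\Delta_\tau=0$ has $w_\tau=1$ and $\mathbb E_\tau(D_\tau-\theta_a)^2\le C^2/m$. Thus (7) and (8) give, for both patterns,

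$$
\mathbb E\Xi_1^2\lesssim400^LH,\qquad \mathbb E\Xi_2^2\lesssim(k+400^LLH)/n.
$$

If $\sum_\tau w_\tau\ge k/4$, then (6) and $Z\le\sum_\tau w_\tau+|\Xi_1|$ imply

$$
|\hat\theta^{(L)}-\theta_a|\le3\delta+(12\delta|\Xi_1|+4|\Xi_2|)/k.
$$

The complementary event implies $|\Xi_1|>k/4$. By the Cauchy–Schwarz inequality and Lemma 1, it contributes $\lesssim\sqrt{L/n}\,(\mathbb E\Xi_1^2)^{1/2}/k$ to the risk. As $\delta\lesssim\sqrt{L/n}$,

$$
\mathbb E|\hat\theta^{(L)}-\theta_a|\lesssim\frac1{\sqrt{kn}}+\frac{\kappa^2}{n^\beta L^{2-\beta}}+\frac{20^L\sqrt{LH}}{k\sqrt n}.
$$

Finally, for both patterns,

$$
\frac{\sqrt H}{k\sqrt n}=\frac{\sinh^2\kappa}{n^\beta\sqrt N}\le\frac{\kappa^2e^{2L}}{n^\beta\sqrt N},
$$

and $20^Le^{2L}L^{5/2-\beta}\le e^{6L}$. ∎

## Appendix D: Reduction to Mixtures of Batches

Let $\pi^{\mathrm e}$ always choose action 1, and let $X$ be uniform. For $\delta\in(0,1)$, put $\theta_\pm=(1\pm\delta)/2$.

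A *type* is a distribution $\mathbf p=(p_1,p_0,p_*)$ on $\{1,0,*\}$. It is *compatible* with $\theta$ if $p_1\le\theta$ and $p_0\le1-\theta$. Write $\bar{\mathbf p}=\mathbf p$ for a vector log, and $\bar{\mathbf p}=(p_1/2,\ p_0/2,\ (1+p_*)/2)$ for a scalar log.

**Lemma 4.** Let $\Pi_\pm$ be finitely supported distributions on types compatible with $\theta_\pm$. Suppose that $\Pi_\pm$ gives mass at least $\gamma$ to $(\theta_\pm,1-\theta_\pm,0)$, and put $Q_\pm=\int\bar{\mathbf p}^{\otimes n}d\Pi_\pm$. Then

$$
\mathcal R\ge\frac\delta2\Big\{1-\mathrm{TV}(Q_+^{\otimes M},Q_-^{\otimes M})-2\,\mathbb P(\mathrm{Bin}(M,\gamma)<k)\Big\}.
$$

*Proof.* For each sign, we draw a DGP at random. Divide $[0,1]$ into $J$ equal cells, and draw independent $g_j\sim\mathrm{Bernoulli}(\theta_\pm)$. In cell $j$, action 1 has reward $g_j$ and the other actions have reward zero.

Each batch draws an independent type from $\Pi_\pm$. It then *blocks* each cell independently, with probability $1-p_1/\theta_\pm$ if $g_j=1$ and $1-p_0/(1-\theta_\pm)$ if $g_j=0$. Its policy is as follows.

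- For a vector log, it chooses action 2 in blocked cells and action 1 elsewhere.
- For a scalar log, it is uniform on $\{2,3\}$ in blocked cells. Elsewhere it is uniform on $\{1,2\}$ or on $\{1,3\}$, according to an independent fair coin for that batch and cell.

All these draws precede the data. A batch with $p_*=0$ blocks nothing, so Assumption 1 fails with probability at most $\epsilon:=\mathbb P(\mathrm{Bin}(M,\gamma)<k)$. Also $\mathbb E|\theta_0-\theta_\pm|\le J^{-1/2}$.

Give a record the symbol $Y$ if $A=1$, and $*$ otherwise. Condition on the covariates, and suppose that they lie in distinct cells. The symbols then have law $Q_\pm^{\otimes M}$. In a vector log, they determine the remaining entries. In a scalar log, every logged probability is $1/2$, and each $*$ is independently action 2 or 3 with equal probability. Thus the total variation distance $d_J$ between the two laws of the log is at most $\mathrm{TV}(Q_+^{\otimes M},Q_-^{\otimes M})+T^2/J$.

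Take an estimator with maximum risk $R$, and let $\tilde\theta$ be its projection onto $[\theta_-,\theta_+]$. Then $\mathbb E_\pm|\tilde\theta-\theta_\pm|\le R+J^{-1/2}+\delta\epsilon$. The two losses sum to $\delta$ for every log, so their expectations sum to at least $\delta(1-d_J)$. Letting $J\to\infty$ proves the claim. ∎

Both lower bounds use the types

$$
\mathbf p(z,z')=(\theta_--z,\ \theta_--z',\ \delta+z+z'). \tag{9}
$$

The point $(-\delta,0)$ gives $(\theta_+,1-\theta_+,0)$, and $(0,-\delta)$ gives $(\theta_-,1-\theta_-,0)$. Points of $[0,\theta_-]^2$ give types compatible with both values. We specify $\Pi_+$ as a distribution of $(z,z')$ and obtain $\Pi_-$ by exchanging the coordinates.

## Appendix E: Proof of Theorem 2

For the first term of $\Psi$, let $k$ batches always choose action 1 and the others always choose action 2. Give action 1 Bernoulli rewards with mean $1/2\pm1/(8\sqrt{kn})$, and give the other actions reward zero. By Proposition 3, the two logs are within total variation $1/2$. Hence $\mathcal R\gtrsim(kn)^{-1/2}$.

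For the second term, assume $b\ge1$.

### Step 1: The Priors

Set

$$
L=\min\{n,\lceil10\ell\rceil\},\quad h=\frac{(L/n)^\beta}{2000},\quad
\lambda=\frac{\min\{\kappa,L\}}{100},\quad \delta=h\sinh^2\frac\lambda L,\quad \gamma=\frac1{\cosh2\lambda}.
$$

Then $\delta\le h\le\theta_-$ and $(1-\gamma)/2=\gamma\sinh^2\lambda$. Let $\Pi_+$ put mass $\gamma$ at $(-\delta,0)$ and mass $(1-\gamma)/2$ at $(h,h)$. Distribute the remaining mass $(1-\gamma)/2$ according to the measure $\nu$ of Lemma 3.

Write $\alpha=k/M$. Convexity of $\log\cosh$ gives $\gamma\ge\alpha^{1/100}\ge\alpha$. If $\alpha\ge e^{-4}$, Markov's inequality for the number of failures gives

$$
\mathbb P(\mathrm{Bin}(M,\gamma)<k)\le\frac{1-\gamma}{1-\alpha}\le\frac{\log(1/\alpha)}{100(1-\alpha)}\le\frac1{20}.
$$

If $\alpha<e^{-4}$, then $M\gamma\ge50k$, and Chebyshev's inequality gives the same bound.

### Step 2: An Orthogonal Expansion

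Let $r=\bar{\mathbf p}(h,h)$ for a vector log and $r=\bar{\mathbf p}(-\delta,0)$ for a scalar log. Then $Q_+\ge\eta\,r^{\otimes n}$, with $\eta=(1-\gamma)/2$ or $\eta=\gamma$, respectively. In both cases $r_1,r_0\ge1/5$. Moreover, $r_*\ge2h$ or $r_*=1/2$, respectively.

Define $u(z,z')=\bar{\mathbf p}(z,z')/r-1$, a function on $\{1,0,*\}$. It has mean zero under $r$ and is affine in $(z,z')$. Let $\|\cdot\|$ denote the $L^2$ norm under $r$ or its powers. For $(z,z')\in[-h,h]^2$,

$$
\|u(z,z')\|^2\le40h^2+\frac{16h^2}{r_*}\le72h^{1/\beta}\le\omega^2:=\frac L{8en},
$$

and $\|u(z,z')-u(z',z)\|^2\le10(z-z')^2$.

Put $P_j(z,z')=u(z,z')^{\otimes j}-u(z',z)^{\otimes j}$. Its coordinates are antisymmetric polynomials of degree at most $j$. Telescoping gives $\|P_j(z,z')\|\le\sqrt{10}\,j\omega^{j-1}|z-z'|$.

Expand $(1+u)^{\otimes n}$ over subsets of the $n$ records. Terms belonging to different subsets are orthogonal, so

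$$
\Big\|\frac{Q_+-Q_-}{r^{\otimes n}}\Big\|^2
=\gamma^2\sum_{j=1}^n\binom nj\Big\|P_j(-\delta,0)+\sinh^2\!\lambda\int P_j\,d\nu\Big\|^2.
$$

By Lemma 3, the terms with $j\le L$ vanish. Since $\delta\le h\sinh^2\lambda$, the right side is at most

$$
10(1-\gamma)^2h^2\sum_{j>L}\binom njj^2\omega^{2(j-1)}
\le10(1-\gamma)^2nh^2\sum_{i\ge L}(i+1)8^{-i}
\le20(1-\gamma)^2nh^24^{-L}.
$$

Here we used $j\binom nj=n\binom{n-1}{j-1}\le n(en/L)^{j-1}$ for $j>L$.

### Step 3: The Risk

If $L=n$, then $Q_+=Q_-$. Otherwise $\ell=1+\kappa+\log(1+N)$ and $L\ge10\ell\ge10$. Divide the last bound by $\eta$, and use $1-\gamma\le b/M$ and $1/\gamma\le e^{2\kappa}$. For both patterns,

$$
M\chi^2(Q_-\|Q_+)\le40Ne^{2\kappa}L^24^{-L}\le40e^{L/5}L^24^{-L}\le\tfrac12.
$$

Proposition 3 and Lemma 4 give $\mathcal R\ge\delta/5$. Since $\ell\le L\le11\ell$,

$$
\delta\ge\frac{h\lambda^2}{L^2}\gtrsim\Big(\frac\ell n\Big)^\beta\min\Big\{1,\frac{\kappa^2}{\ell^2}\Big\}.
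$$

The right side is the second term of $\Psi$, because $\ell\le n$ and $\kappa>\ell$ forces $\ell=n$. All constants in this appendix are universal. ∎

## Appendix F: Proof of Theorem 3

### Step 1: Lower Bound

Fix $0<\lambda<\operatorname{arccosh}\alpha^{-1/2}$, and put $s'=\sinh^2(\lambda/n)$. Apply Lemma 3 with $L=n$ and $h=1/(2+s')$. Then $\delta=s'/(2+s')$ and $h=\theta_-$.

Let $\Pi_+$ put mass $\gamma=\cosh^{-2}\lambda>\alpha$ at $(-\delta,0)$, and distribute the remaining mass $\gamma\sinh^2\lambda$ according to $\nu$. Each coordinate of $\bar{\mathbf p}(z,z')^{\otimes n}-\bar{\mathbf p}(z',z)^{\otimes n}$ is antisymmetric of degree at most $n$. Hence $Q_+=Q_-$. Also $\mathbb P(\mathrm{Bin}(M,\gamma)<k)\to0$.

Lemma 4 gives $\liminf\mathcal R\ge s'/(4+2s')$. Now let $\lambda$ increase to $\operatorname{arccosh}\alpha^{-1/2}$.

### Step 2: Feasible Values for One Action

Fix an action $a$. For $1\le j\le n$, average $U_{i_1}\cdots U_{i_j}$ over distinct records within each batch, and then over batches. Call the result $\hat m_j$. By the MDS property,

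$$
\mathbb E\Big(\hat m_j-\frac1M\sum_\tau\mu_\tau^j\Big)^2\le\frac{C^{2j}}M.
$$

Call $t\in[0,1]$ *feasible* if some probability measure on $[0,t]$ has mass at least $k/M$ at $t$ and has its $j$th moment within $M^{-1/4}$ of $\hat m_j$ for every $j\le n$. By (3), the empirical distribution of the $\mu_\tau$ shows that $\theta_a$ is feasible with probability $1-O(M^{-1/2})$, uniformly over DGPs.

Suppose that $t$ and $t'$ are feasible, with measures $G$ and $G'$. For fixed $\varepsilon>0$, let

$$
P(x)=\mathsf T_n\big(\sqrt{x/(t+\varepsilon)}\big)^2.
$$

This is a polynomial of degree $n$ whose coefficients are bounded in terms of $n$ and $\varepsilon$. It is nonnegative on $[0,\infty)$ and at most one on $[0,t]$. Hence

$$
\frac kMP(t')\le\int P\,dG'\le\int P\,dG+o(1)\le1+o(1).
$$

Now $\mathsf T_n(\sqrt{1+s})^2=1/\alpha$, and $\mathsf T_n$ is strictly increasing on $[1,\infty)$. Therefore $t'\le(1+s+o(1))(t+\varepsilon)$. As $\varepsilon$ is arbitrary,

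$$
t'\le(1+s)t+o(1), \tag{10}
$$

uniformly over logs and feasible pairs.

### Step 3: Upper Bound

Repeat Step 2 with $Y$ replaced by $1-Y$. The corresponding targets sum to $1-\theta_0$. Let $\mathcal S$ consist of the $t\in[0,1]$ such that $t$ is a sum over actions of feasible values for $Y$, and $1-t$ is such a sum for $1-Y$. Then $\theta_0\in\mathcal S$ with probability $1-O(M^{-1/2})$.

If $t$ and $t+d$ belong to $\mathcal S$ with $d\ge0$, summing (10) over actions gives

$$
t+d\le(1+s)t+o(1),\qquad 1-t\le(1+s)(1-t-d)+o(1).
$$

Adding these inequalities yields $d\le s/(2+s)+o(1)$.

Estimate $\theta_0$ by the midpoint of $\min\mathcal S$ and $\max\mathcal S$, or by $1/2$ if $\mathcal S$ is empty. This estimator is measurable because feasibility is a closed condition on $t$ and the estimated moments. Its risk is at most $s/(4+2s)+o(1)$, uniformly over $\pi^{\mathrm e}$ and DGPs. ∎
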